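# Competence Thresholds for Welfare Maximisation: Participatory Budgeting with an Exhaustive Ground Truth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how competent voters must be for welfare maximisation to be a maximum likelihood estimator in participatory budgeting with approval ballots, assuming an exhaustive ground truth. We show that utilitarian and Nash welfare maximisation are such estimators for arbitrary project costs. For utilitarian welfare, we determine all noise models that achieve this. Each has a competence parameter, which must exceed a threshold depending on the instance. With equal costs, any competence above chance suffices. With $m$ projects and satisfaction measured by counting projects, the worst-case threshold is $\Theta(m^{\lceil R\rceil+1})$ if costs differ by at most a fixed factor $R>1$, and $2^{m-o(m)}$ if they are unrestricted. For cost-based satisfaction it is $\Theta(m^3)$.

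## KEYWORDS

Participatory Budgeting; Epistemic Social Choice; Maximum Likelihood; Voter Competence

## 1 INTRODUCTION

In *participatory budgeting* (PB), a community votes on which projects to pay for out of a limited budget. If some selection of projects is objectively best, the ballots are evidence about this *ground truth*. We may then judge a voting rule by whether it is a *maximum likelihood estimator* (MLE) for some model of the voters' errors [3].

Rey and Endriss [8] brought this test to PB. They show that maximising utilitarian or Nash social welfare, with the usual measures of satisfaction, fails it in general. Both rules pass under two joint assumptions: the ground truth is *exhaustive*, meaning that no further project fits, and all projects cost the same.

But how much does passing the test tell us? The classical case for the majority rule is convincing because it works for voters who are only slightly better than chance. A rule that is an MLE only for nearly infallible voters has a much weaker justification. So we ask a quantitative question: *how competent must the voters be for welfare maximisation to be an MLE?*

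**Contribution.** We assume throughout that the ground truth is exhaustive and that ballots are independent and identically distributed. The assumption of equal costs then turns out to be unnecessary: both rules are MLEs on every instance (Theorem 10).

For the utilitarian rule, every suitable noise model has a parameter $t>1$, the factor by which one unit of satisfaction multiplies the likelihood of a ballot (Theorem 1). It plays the role of Condorcet's odds of voting correctly. The possible values of $t$ are exactly those above a threshold (Proposition 3). We determine the worst-case threshold for $m$ projects (Theorems 6, 8 and 11):

| Satisfaction | Costs | Largest threshold |
|---|---|---|
| number or cost of projects | all equal | $1$ |
| number of projects | within a fixed factor $R>1$ | $\Theta(m^{\lceil R\rceil+1})$ |
| number of projects | arbitrary | $2^{m-o(m)}$ |
| cost, in units of the cheapest project | arbitrary | $\Theta(m^3)$ |

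Allowing costs to differ by one percent thus raises the threshold from $1$ to order $m^3$. Polynomially large thresholds also arise with high probability for uniformly random costs (Theorem 7).

**Related work.** The closest results are those of Rey and Endriss [8]. Goel et al. [4] give an MLE interpretation of knapsack voting for divisible projects. Allouche et al. [1] and Caragiannis et al. [2] study noisy approval ballots without costs. Han et al. [5] show that the spread of costs limits how well PB rules can approximate the best outcome in large electorates. They fix a signal model with independent project qualities, whereas we quantify over all noise models and ask for exact optimality.

Pivato [7] relates MLEs to scoring rules in an abstract setting. When voters share one noise model, the exponentiated scores must satisfy a normalisation condition. Our thresholds say when a condition of this kind can be met in PB.

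The proof of Theorem 1 compares scores across the boundaries of winning regions, an idea familiar from Young [10]. The theorem is similar in spirit to the result of Higashitani et al. [6] that a 0/1-polytope is Minkowski indecomposable unless it is a product. Approval ballots only probe nonnegative directions, so we give a direct proof.

## 2 PARTICIPATORY BUDGETING

An *instance* $I=\langle\mathcal P,c,b\rangle$ has a set $\mathcal P$ of $m$ projects, positive costs $c(p)$, and a budget limit $b$. Our constructions use integer costs, except in Theorem 7. Functions on projects are extended additively to sets. Write $c_{\min}$ for the smallest cost. The *cost ratio* is the largest cost divided by $c_{\min}$.

An allocation $\pi\subseteq\mathcal P$ is *feasible* if $c(\pi)\le b$. It is *exhaustive* if it is feasible and has no feasible proper superset. Let $\mathcal X$ be the set of exhaustive allocations, and assume $|\mathcal X|\ge2$. No member of $\mathcal X$ contains another.

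A *profile* $\boldsymbol A$ is a finite list of ballots $A\subseteq\mathcal P$. A *satisfaction function* $u$ gives each project a positive value, scaled so that the smallest value is $1$. The two standard examples are $u_{app}(p)=1$ and $u_{cost}(p)=c(p)/c_{\min}$. The *utilitarian rule* is

$$F_u(\boldsymbol A)=\operatorname*{argmax}_{\pi\in\mathcal X}\sum_{A\in\boldsymbol A}u(A\cap\pi).$$

The *Nash rule* replaces the sum by a product. Maximising over $\mathcal X$, rather than over all feasible allocations, only discards some tied winners.

## 3 THE EPISTEMIC APPROACH

A *noise model* specifies a distribution $\mathbb P(\cdot\mid\pi)$ on ballots for each possible ground truth $\pi\in\mathcal X$. It *rationalises* a rule on $I$ if, for every profile, the rule returns exactly the allocations $\pi\in\mathcal X$ that maximise $\prod_{A\in\boldsymbol A}\mathbb P(A\mid\pi)$. The rule is then an MLE on $I$.

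To speak about competence without committing to a particular model, we first need to know all rationalising models.

**Theorem 1.** *A noise model rationalises $F_u$ on $I$ if and only if there are a number $t>1$ and a function $h:2^{\mathcal P}\to\mathbb R_{>0}$ such that*

$$\mathbb P(A\mid\pi)=h(A)\,t^{u(A\cap\pi)}\qquad\text{for all }A\subseteq\mathcal P,\ \pi\in\mathcal X.\tag{1}$$

*Proof.* Taking logarithms shows that (1) is sufficient. For the converse, fix a rationalising model.

*Step 1: Real-valued profiles.* The profile consisting of one ballot $A$ and sufficiently many copies of $\pi$ has $\pi$ as its only winner. Hence $\mathbb P(A\mid\pi)>0$ for all $A$ and $\pi$. For a nonnegative vector $x=(x_A)_{A\subseteq\mathcal P}$, put

$$s_\pi(x)=\sum_A x_A\,u(A\cap\pi),\qquad \ell_\pi(x)=\sum_A x_A\ln\mathbb P(A\mid\pi).$$

For each $\pi$, consider the closed convex cones on which $\pi$ maximises $s$ and $\ell$, respectively. They have the same rational points. The first has nonempty interior, and hence so does the second. Each is therefore the closure of its rational points, so they coincide.

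We have $s_\pi(x)=w(\pi)$, where $w(p)=u(p)\sum_{A\ni p}x_A$. Every strictly positive $w$ arises from a strictly positive $x$. Call the maximisers of $w(\pi)$ over $\mathcal X$ the *winners at $w$*. Every $\pi\in\mathcal X$ is the only winner at some $w>0$.

*Step 2: Adjacent allocations.* Call $\pi$ and $\pi'$ *adjacent* if they are exactly the two winners at some $w>0$. Then $\ell_\pi-\ell_{\pi'}$ vanishes on a relatively open part of the hyperplane $s_\pi=s_{\pi'}$. So for some constant $\alpha$,

$$\ln\frac{\mathbb P(A\mid\pi)}{\mathbb P(A\mid\pi')}=\alpha\big(u(A\cap\pi)-u(A\cap\pi')\big)\qquad\text{for all }A.\tag{2}$$

We claim that if $O\subseteq\mathbb R^{\mathcal P}_{>0}$ is open and connected, then the allocations winning somewhere in $O$ induce a connected subgraph of the adjacency graph. No three distinct 0/1-vectors are collinear, so three-way ties lie in finitely many subspaces of codimension two. Removing these leaves a connected set $O'$. An allocation that wins somewhere in $O$ wins uniquely on a nearby open set, and so wins somewhere in $O'$. The winners at a point of $O'$ lie in a single component of the subgraph, and this component is locally constant. The claim follows.

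In particular, the whole graph is connected. Put $v_\pi(p)=\ln\mathbb P(\{p\}\mid\pi)$. Adding (2) along paths gives

$$\ln\frac{\mathbb P(A\mid\pi)}{\mathbb P(A\mid\pi')}=\sum_{p\in A}\big(v_\pi(p)-v_{\pi'}(p)\big)\qquad\text{for all }\pi,\pi'\in\mathcal X.\tag{3}$$

*Step 3: One parameter per project.* Call $p$ *contested* if it belongs to some but not all members of $\mathcal X$. Consider the one-voter profile $(\{p\})$. If $p$ is uncontested, it shows that $v_\pi(p)$ does not depend on $\pi$. If $p$ is contested, it shows that $v_\pi(p)$ takes a single value on allocations containing $p$, and smaller values on the others. We show that these smaller values agree.

Let $O$ be the open set of $w>0$ at which no winner contains $p$. Let $c'$ be the cost vector with its entry for $p$ replaced by $0$. If $\pi,\pi'\in\mathcal X$ with $p\notin\pi$ and $p\in\pi'$, then

$$c'(\pi)>b-c(p)\ge c'(\pi').$$

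So the half-open segment from any $w\in O$ towards $c'$ stays in $O$. It eventually enters the convex subset of $O$ on which every allocation omitting $p$ beats every allocation containing $p$. Thus $O$ is connected. By Step 2, the allocations omitting $p$ induce a connected subgraph, and by (2), $v_\pi(p)$ is constant on it.

Together with (3), this yields $h>0$ and numbers $\lambda_p>0$ such that

$$\mathbb P(A\mid\pi)=h(A)\exp\Big(\sum_{p\in A\cap\pi}\lambda_pu(p)\Big).$$

For uncontested $p$, the value $\lambda_p$ can be chosen freely by adjusting $h$.

*Step 4: All parameters agree.* By Step 1, the winners at $w$ are the winners at $(\lambda_pw(p))_p$, and hence at $(\lambda_p^kw(p))_p$ for every $k\in\mathbb Z$. Let $P^+$ and $P^-$ be the sets of contested projects with the largest and the smallest $\lambda_p$. Suppose they are different, and thus disjoint.

Start at a point where $\pi$ wins and let $k\to\pm\infty$. We find that no $\pi'\in\mathcal X$ satisfies $\pi'\cap P^+\supsetneq\pi\cap P^+$, and likewise for $P^-$. In particular, every $\pi\in\mathcal X$ meets both sets.

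Let $p$ be a cheapest project in $P^+\cup P^-$, say $p\in P^+$. Choose $\pi\in\mathcal X$ omitting $p$, and choose $q\in\pi\cap P^-$. Then $(\pi\setminus\{q\})\cup\{p\}$ is feasible. Any exhaustive extension $\pi'$ of it satisfies $\pi'\cap P^+\supsetneq\pi\cap P^+$, a contradiction. So all $\lambda_p$ can be taken equal to one number $\lambda$, and (1) holds with $t=e^\lambda$. ∎

We call $t$ the *competence* of the model. Suppose two allocations are equally likely a priori and a ballot favours one of them by one unit of satisfaction. Then it favours the true one with probability $t/(1+t)$. For $u_{app}$, summing (1) also shows that a ballot scores a given wrong allocation strictly above the ground truth with probability at most $1/t$. Highly competent voters may say little, but they almost never mislead.

Call $t>1$ *admissible* if some noise model satisfies (1). The difficulty is that one function $h$ must make the probabilities sum to $1$ for all ground truths at once. The next lemma identifies the obstruction. A *lottery* is a probability distribution on $\mathcal X$.

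**Lemma 2.** *Let $K:2^{\mathcal P}\times\mathcal X\to\mathbb R_{\ge0}$ be nonzero. Exactly one of the following holds.*

1. *There is $h>0$ such that $h(A)K(A,\pi)$ is a noise model.*
2. *There are lotteries $\mu,\nu$ such that $\mathbb E_{\pi\sim\mu}K(A,\pi)\ge\mathbb E_{\pi\sim\nu}K(A,\pi)$ for every $A$, strictly for some $A$.*

*Proof.* Stiemke's lemma [9] states that a subspace of $\mathbb R^n$ is orthogonal to some strictly positive vector if and only if it contains no nonzero nonnegative vector. Apply it to $V=\{K\sigma:\sum_\pi\sigma(\pi)=0\}$. Every such $\sigma$ is a nonnegative multiple of a difference of lotteries. A vector $h>0$ is orthogonal to $V$ exactly when $\sum_Ah(A)K(A,\pi)$ is independent of $\pi$. The common value is then positive, and we rescale $h$. ∎

For a lottery $\mu$, let $g_\mu(z)=\sum_\pi\mu(\pi)\prod_{p\in\pi}z_p$.

**Proposition 3.** *A number $t>1$ is inadmissible if and only if there are lotteries $\mu\ne\nu$ with $g_\mu\ge g_\nu$ throughout the box $\prod_p[1,t^{u(p)}]$. The admissible numbers form an interval $(\tau_u,\infty)$ with $1\le\tau_u\le\infty$.*

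*Proof.* The values of $g_\mu$ at the vertices of the box are the numbers $\mathbb E_{\pi\sim\mu}t^{u(A\cap\pi)}$. A multilinear polynomial is nonnegative on a box if and only if it is nonnegative at the vertices. It vanishes at all vertices only if it is zero. So the first claim follows from Lemma 2.

The boxes grow with $t$, so the inadmissible numbers are closed downwards. We may rescale $\mu-\nu$ to have $\ell_1$-norm $2$, and compactness then shows that they form a closed subset of $(1,\infty)$. ∎

We call $\tau_u$ the *competence threshold* of $I$, and write $\tau_{app}$ and $\tau_{cost}$ for our two examples. Comparing boxes shows that, for cost ratio at most $R$,

$$\tau_{cost}\ge\tau_{app}^{1/R}.\tag{4}$$

With equal costs, all exhaustive allocations have the same size. A constant $h$ then works for every $t$, so both thresholds are $1$. Rey and Endriss [8] use the model with $t=2$.

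For a first example with unequal costs, take costs $2,2,2,3,3$ and $b=6$. Let $\mu$ choose the three cheap projects or the two expensive ones, with probability $1/2$ each. Let $\nu$ choose one project of each kind uniformly at random. For $t=2$ and a ballot with $i$ cheap and $j$ expensive projects, the required inequality is

$$\tfrac12(2^i+2^j)\ge(1+i/3)(1+j/2).$$

It holds for all $0\le i\le3$ and $0\le j\le2$. Thus $\tau_{app}\ge2$: no reweighting of ballots extends the model with $t=2$ to this instance.

## 4 IMPOSSIBILITY RESULTS

Our lower bounds use lotteries that pick uniformly random subsets from groups of projects. For $z\in[1,t]^n$, let $E_k$ be the average of $\prod_{p\in S}z_p$ over all $k$-element sets $S\subseteq\{1,\dots,n\}$. Put $r_k=E_k/E_{k-1}$. We need to control how quickly these ratios can fall.

**Lemma 4.** *The following hold whenever all ratios involved are defined.*

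(a) *$1\le r_k\le t$, and the sequence $(E_k)$ is convex.*

(b) *$(k+j)/r_{k+j}\le k/r_k+j$ for $j\ge1$. In particular, $k/r_{k+j}\le k/r_k+j$.*

(c) *$r_k\le r_{k+1}+t/(n-k+1)$.*

(d) *If $0<\gamma<1$, $N^{1-\gamma}\ge3$ and $r_k\le N\le k$, then $r_{k+j}\ge r_k^\gamma$ for $j\in\{1,2\}$.*

*Proof.* (a) Adding a random element to a random set multiplies its product by a number in $[1,t]$. Expanding in the variables $z_p-1$ gives $E_k=\sum_i\binom ki a_i$, with coefficients $a_i\ge0$ independent of $k$. This is convex in $k$.

(b) Let $J$ take the value $i\in\{0,\dots,k\}$ with probability $\binom ki a_i/E_k$. Then $k/r_k=\mathbb E[k-J]$. By Jensen's inequality,

$$r_{k+1}\ge\mathbb E\Big[\frac{k+1}{k+1-J}\Big]\ge\frac{k+1}{k/r_k+1}.$$

This is the case $j=1$, and the rest follows by iteration.

(c) The vector $(t/z_p)_p$ also lies in $[1,t]^n$, and its $k$th ratio is $t/r_{n-k+1}$. Applying (b) to it at index $n-k$ gives $(n-k+1)r_k\le(n-k)r_{k+1}+t$.

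(d) Put $s=1/r_k\in[1/N,1]$. By (b), $1/r_{k+j}\le s+2(1-s)/N$. This affine function is at most $s^\gamma$ at $s=1$. It is also at most $s^\gamma$ at $s=1/N$, since $3/N\le N^{-\gamma}$. Concavity of $s^\gamma$ gives the bound on the whole interval. ∎

For $L\ge2$ and $N\ge L$, consider disjoint sets of projects $Q,T_1,\dots,T_L$ with $|T_i|=2N$. A *base set* consists of $Q$ and $N$ projects from each $T_i$. There are $L$ kinds of *variants* of a base set:

- For $i<L$, an $i$-variant has one project fewer from $T_i$ and one more from $T_{i+1}$.
- An $L$-variant has one project fewer from $T_L$ and $L$ more from $T_1$.

We speak of an *$(L,N)$-ladder* if all base sets and all variants are exhaustive. Performing each of the $L$ exchanges once gains $L-1$ projects and loses none. This is why a lottery over variants can dominate one over base sets.

**Lemma 5.** *Let $C=(4L)^L$ and $N\ge C^2$. Every instance containing an $(L,N)$-ladder has $\tau_{app}\ge(N/C)^{L+1}$.*

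*Proof.* Put $t=(N/C)^{L+1}$. Let $\nu$ be uniform on base sets. Let $\mu$ choose a uniformly random $i$-variant with probability $\omega_i$, proportional to $2L-i$. With $\gamma=1-1/(2L)$ we have

$$\omega_i\ge\frac1{2L},\qquad\gamma\omega_{i-1}\ge\omega_i,\qquad2\gamma\omega_L=\omega_1,\qquad N^{1-\gamma}\ge3.$$

Fix $z\in[1,t]^{\mathcal P}$, and let $r^{(i)}_k$ denote the ratios for the group $T_i$. Put

$$\alpha_i=r_N^{(i)},\qquad\beta_i=r_{N+1}^{(i)},\qquad\rho=\prod_{j=1}^Lr^{(1)}_{N+j}.$$

By Proposition 3, it suffices to show that

$$S:=\frac{g_\mu(z)}{g_\nu(z)}=\sum_{i<L}\omega_i\frac{\beta_{i+1}}{\alpha_i}+\omega_L\frac{\rho}{\alpha_L}\ge1.$$

*Case 1: All $\alpha_i\le N$.* Lemma 4(a) and (d) give $\beta_i\ge\alpha_i^\gamma$ and $\rho\ge\alpha_1^{2\gamma}$. By the weighted inequality of arithmetic and geometric means,

$$S\ge\alpha_1^{2\gamma\omega_L-\omega_1}\prod_{i=2}^L\alpha_i^{\gamma\omega_{i-1}-\omega_i}\ge1.$$

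*Case 2: Some $\alpha_k>N$.* Suppose $S<1$. Then $\beta_{i+1}<2L\alpha_i$ for all $i<L$, and $\rho<2L\alpha_L$. Lemma 4(b) gives

$$N/\alpha_i\le2L\,(N/\alpha_{i+1}+1).$$

Descending from $N/\alpha_k<1$, we obtain $N/\alpha_1\le(4L)^{L-1}$. By Lemma 4(b) again, $N/r^{(1)}_{N+j}\le(4L)^{L-1}+L\le C$ for $1\le j\le L$. Hence

$$\beta_1\ge N/C\qquad\text{and}\qquad\rho\ge\beta_1(N/C)^{L-1}.$$

Now put $B=\beta_1+t/N$. Lemma 4(c) gives $\alpha_1\le B$ and $\alpha_{i+1}\le2L\alpha_i+B$. So $\alpha_L\le(4L)^{L-1}B$, and thus $\rho<CB/2$. Dividing by $\beta_1$ yields

$$(N/C)^{L-1}<\frac C2+\frac{C^2t}{2N^2}=\frac C2+\frac12(N/C)^{L-1}.$$

This means $(N/C)^{L-1}<C$, contradicting $N\ge C^2$. ∎

**Theorem 6.** *Fix $R>1$. For all sufficiently large $m$, some instance with $m$ projects and cost ratio at most $R$ has $\tau_{app}=\Omega(m^{\lceil R\rceil+1})$. Moreover, some instance with $m$ projects, each costing $m$ or $m+1$, has $\tau_{cost}=\Omega(m^3)$.*

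*Proof.* Let $L=\lceil R\rceil$ and $N=\lfloor m/(2L)\rfloor$. Choose an integer $D\ge L$ with $L-1+1/D\le R$. Projects in $T_1$ cost $c_1=D$. For $i\ge2$, projects in $T_i$ cost $c_i=(i-1)D+L-i+1$. Any remaining projects cost $D$. The cost ratio is $L-1+1/D$.

Set $Q=\emptyset$ and $b=N\sum_ic_i+D-1$. A base set leaves $D-1$ unspent. Since $0\le c_{i+1}-c_i\le D-1$, an $i$-variant with $i<L$ leaves between $0$ and $D-1$. Since $Lc_1-c_L=D-1$, an $L$-variant leaves nothing. Every project costs at least $D$, so we have a ladder and Lemma 5 applies.

For the second claim, take $L=2$ and $D=m$. By (4), $\tau_{cost}\ge(N/64)^{3m/(m+1)}=\Omega(m^3)$. ∎

Ladders do not depend on exact coincidences between costs.

**Theorem 7.** *Fix $R>1$ and $0<\phi<1$. Draw $m$ costs independently and uniformly from $[1,R]$, and let $b=\phi\,c(\mathcal P)$. With probability tending to $1$, we have $\tau_{app}=\Omega(m^{(\lceil R\rceil+1)/2})$ and $\tau_{cost}=\Omega(\sqrt m)$.*

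*Proof.* Let $L=\lceil R\rceil$. Choose equally spaced numbers $1=a_1<\dots<a_L$ with $L-1<a_L<R$. Both the spacing $a_2-a_1$ and the number $L-a_L$ lie in $(0,1)$. Choose $s<1$ larger than both. Then choose $\eta>0$ so that

$$s,\quad s-(a_2-a_1),\quad s-(L-a_L)\ \in\ (2\eta,1-2\eta).$$

Let $N=\lfloor\sqrt{\eta m/(6L(R-1))}\rfloor$. For large $m$, the intervals $[a_i,a_i+3(R-1)N/m]$ are disjoint and lie in $[1,R]$. Each contains $3N$ costs in expectation, and so at least $2N$ with probability tending to $1$. Choose $T_i$ from the $i$th interval. A base set or variant contains at most $2LN$ projects from these groups. Their true total cost therefore exceeds its nominal value, computed from the $a_i$, by at most $\eta$.

With probability tending to $1$, the projects outside the groups have two further properties:

- In order of cost, consecutive ones differ in cost by at most $\eta$.
- The cheapest $\lfloor\phi m\rfloor$ of them cost $b-\Omega(m)$ in total, and the most expensive $\lfloor\phi m\rfloor$ cost $b+\Omega(m)$.

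Move from the first of these sets to the second by repeatedly replacing one project with its successor in cost order. Along the way we meet a set $Q$ whose cost is within $\eta$ of $b-s-N\sum_ia_i$.

Every base set and variant now leaves an amount in $(0,1)$ unspent, so it is exhaustive. Apply Lemma 5 and (4). ∎

Without a bound on the cost ratio, the threshold can be exponential.

**Theorem 8.** *For all sufficiently large $m$, some instance with $m$ projects and only three distinct costs, all integers below $m$, has $\tau_{app}\ge2^{m-O(\sqrt{m\log m})}$.*

*Proof.* Write $m=2y+N+3$ with $N=\sqrt{m\log m}+O(1)$. For large $m$ we have $y\ge N\ge3^8$. Take $2y$ projects of cost $2$, $N+1$ projects of cost $3$, and two projects of cost $2y-1$. Let $b=4y+3N$.

The *type* of an allocation lists its numbers of projects from these three groups. Allocations of type $(y,N,1)$ cost $b-1$, so they are exhaustive. Let $\nu$ be uniform on them. Put $\delta=1/(20y)$. Let $\mu$ choose a type as follows, and then a uniformly random allocation of that type:

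| Type | $(y-1,N+1,1)$ | $(y+2,N-1,1)$ | $(2y,N,0)$ | $(1,N,2)$ |
|---|---|---|---|---|
| Probability | $\frac35(1-\delta)$ | $\frac25(1-\delta)$ | $\delta/2$ | $\delta/2$ |

All of these allocations cost exactly $b$. Put

$$d=\lceil4y/N\rceil,\qquad t=\frac{\binom{2y}y}{40y\binom{y+d}d},$$

and fix $z\in[1,t]^{\mathcal P}$. Let $E_k$ and $r_k$ refer to the first group, and set

$$\alpha_1=r_y,\quad\alpha_2=r_N^{(2)},\quad\beta_2=r_{N+1}^{(2)},\quad\alpha_3=r_1^{(3)},\quad\beta_3=r_2^{(3)}.$$

Then $g_\mu(z)/g_\nu(z)=(1-\delta)G+\delta H$, where

$$G=\frac35\cdot\frac{\beta_2}{\alpha_1}+\frac25\cdot\frac{r_{y+1}r_{y+2}}{\alpha_2},\qquad H=\frac12\cdot\frac{E_{2y}}{E_y\,\alpha_3}+\frac12\cdot\frac{E_1\beta_3}{E_y}.$$

We show that this ratio is at least $1$.

*Case 1: $\alpha_1>N/4$.* Lemma 4(b) gives $r_{y+j}\ge(y+j)/(d+j)$ for $1\le j\le y$. Multiplying these bounds gives $E_{2y}/E_y\ge\binom{2y}y/\binom{y+d}d=40yt$. As $\alpha_3\le t$, we obtain $\delta H\ge1$.

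*Case 2: $\alpha_1\le N/4$.* Put $\Delta=1-1/\alpha_1$. We claim that $G\ge1+\Delta/10$. If $\alpha_2>N$, then $\beta_2>N/2$ by Lemma 4(b), so $G>6/5$. Otherwise, apply Lemma 4(d) with $\gamma=7/8$ to the first two groups. The inequality of arithmetic and geometric means gives

$$G\ge\alpha_1^{\frac45\gamma-\frac35}\,\alpha_2^{\frac35\gamma-\frac25}\ge\alpha_1^{1/10}\ge1+\frac{\ln\alpha_1}{10}\ge1+\frac\Delta{10}.$$

Convexity in the third group gives $1/\alpha_3+\beta_3\ge2$. Since $E_{2y}\ge E_1$, it follows that $H\ge E_1/E_y$. Convexity in the first group gives $E_y-E_1\le y(E_y-E_{y-1})$, and so $H\ge1-y\Delta$. Hence

$$(1-\delta)G+\delta H\ge1+\Delta\Big(\frac{1-\delta}{10}-\frac1{20}\Big)\ge1.$$

By Proposition 3, $\tau_{app}\ge t$. Finally,

$$\log_2t\ge2y-O(d\log m)=m-O(\sqrt{m\log m}).\qquad∎$$

On this instance, in every rationalising model, a voter favours any given wrong allocation over the truth with probability at most $2^{-m+o(m)}$.

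## 5 POSSIBILITY RESULTS

We now show that the threshold is always finite and that Theorems 6 and 8 are tight. It is enough to consider ballots that are themselves exhaustive allocations.

**Lemma 9.** *Let $K$ be as in Lemma 2, with $K(A,A)>0$ for all $A\in\mathcal X$. Suppose that*

$$\sum_{A\in\mathcal X\setminus\{\pi\}}\frac{K(A,\pi)}{K(A,A)}<1\qquad\text{for all }\pi\in\mathcal X.\tag{5}$$

*Then $h(A)K(A,\pi)$ is a noise model for some $h>0$.*

*Proof.* Otherwise, Lemma 2 provides lotteries $\mu\ne\nu$. After removing their common part and rescaling, we may assume that their supports are disjoint. For $A$ in the support of $\nu$,

$$\nu(A)K(A,A)\le\mathbb E_{\pi\sim\nu}K(A,\pi)\le\mathbb E_{\pi\sim\mu}K(A,\pi).$$

Divide by $K(A,A)$ and sum over these $A$. The left-hand side sums to $1$, while by (5) the right-hand side sums to less than $1$. ∎

**Theorem 10.** *For an exhaustive ground truth and any satisfaction function $u$, both the utilitarian rule and the Nash rule are MLEs on every instance. Moreover, $\tau_u\le|\mathcal X|-1<2^m$.*

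*Proof.* For the utilitarian rule, take $K(A,\pi)=t^{u(A\cap\pi)}$. Each term in (5) equals $t^{-u(A\setminus\pi)}$, which is at most $1/t$. So every $t>|\mathcal X|-1$ is admissible.

For the Nash rule, take $K(A,\pi)=u(A\cap\pi)^\lambda$. For distinct $A,\pi\in\mathcal X$ we have $u(A\cap\pi)<u(A)$, so (5) holds for large $\lambda$. In the resulting model, the likelihood of a profile is the $\lambda$th power of the Nash welfare, times a positive factor independent of $\pi$. ∎

This is consistent with the impossibility results of Rey and Endriss [8], which allow ground truths that are not exhaustive. It shows that, for welfare maximisation, exhaustiveness alone suffices for their possibility result.

**Theorem 11.** *Every instance with $m$ projects has $\tau_{cost}\le2m^3$. If its cost ratio is at most $R$, then also $\tau_{app}\le2m^{\lceil R\rceil+1}$.*

*Proof.* Put $k(p)=\lceil c(p)/c_{\min}\rceil$. Take distinct $A,\pi\in\mathcal X$ and any $q\in\pi\setminus A$. Since $A$ is exhaustive, $c(A)+c(q)>b\ge c(\pi)$. Hence $(|\pi\setminus A|-1)c_{\min}<c(A\setminus\pi)$, and so

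$$1\le|\pi\setminus A|\le k(A\setminus\pi).\tag{6}$$

For fixed $\pi$ and nonempty $S$, at most $m^{k(S)}$ allocations $A\in\mathcal X$ therefore satisfy $A\setminus\pi=S$. It follows that

$$\sum_{A\in\mathcal X\setminus\{\pi\}}t^{-u(A\setminus\pi)}\le\prod_{p\in\mathcal P}\big(1+m^{k(p)}t^{-u(p)}\big)-1.$$

If $t^{u(p)}\ge2m^{k(p)+1}$ for every $p$, the right-hand side is at most $e^{1/2}-1<1$. Then $t$ is admissible by Lemma 9.

For $u_{app}$, take $t=2m^{\lceil R\rceil+1}$. For $u_{cost}$, take $t=2m^3$ and use $k(p)+1\le u_{cost}(p)+2\le3u_{cost}(p)$. ∎

Our thresholds concern exact optimality. Recovering the truth in the limit is much less demanding. Suppose voters approve projects inside the ground truth with probability $q_1$ and all others with probability $q_0$, where $q_1>\lceil R\rceil q_0$ and the cost ratio is at most $R$. By (6), the ground truth has strictly the highest expected $u_{app}$-welfare. So the rule selects it with probability tending to $1$ as the electorate grows. This condition does not depend on $m$, whereas being an MLE can require competence of order $m^{\lceil R\rceil+1}$.

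## 6 OPEN PROBLEMS

Several questions remain. For random costs, Theorems 7 and 11 leave a factor of two between the exponents for $\tau_{app}$. Which one is correct? For the Nash rule, we have shown that rationalising models exist, but we have neither classified them nor found how noisy they can be. We also do not know how hard it is to compute the threshold of a given instance, or how large it is in real PB elections. Finally, below the threshold the utilitarian rule differs from the MLE of every noise model, and it would be useful to know how many additional voters it then needs to match the accuracy of the best estimator.
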